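# The Price of the Exponential Action Set: Tight Round Complexity of Nash Equilibrium in Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a congestion game each player picks $k$ of $F$ facilities, from an action set whose size $A$ can be exponential in $F$. Dong et al. (2023) showed that exponential weights, started near a strict Nash equilibrium, converges almost exponentially fast with no dependence on $A$. We determine what is possible without a good start. For every fixed number $n\ge2$ of players, each knowing only its own action set, the worst-case number of rounds needed to reach a possibly mixed $\epsilon$-Nash equilibrium is

$$\min\{1/\epsilon,\ A^{1-1/n}\},$$

up to factors polynomial in $F$. The lower bound is unconditional. It holds for all learning dynamics, even with known rewards, observed actions and unlimited computation. Thus best response is essentially optimal up to $A^{1-1/n}$ rounds, at which point a simple sampling algorithm finds an exact equilibrium. We also show that $2^{\Omega(F)}$ rounds can be necessary when the Nash equilibrium is unique and strict with a constant margin.

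## 1 Introduction

Congestion games model agents who compete for shared facilities, such as roads, channels or servers. An action is a set of facilities, so the number of actions can be exponential in the number of facilities. A learning guarantee is useful in such a game only if it is stated in terms of the facilities.

Two kinds of guarantee are known. The first is global and slow: decentralized learners reach an $\epsilon$-Nash equilibrium in $\mathrm{poly}(n,F,1/\epsilon)$ rounds (Cui et al., 2022; Panageas et al., 2023; Dadi et al., 2024). The second is local and fast. For games in which every $k$-subset is an action, Dong et al. (2023) proved that their algorithm CongestEXP approaches a nearby strict equilibrium at the rate $kF\exp(-\Omega(t^{1-\alpha}))$, where $\alpha\in(1/2,1)$. One would like a single dynamics that is global, fast, and free of the number of actions.

We prove that no such dynamics exists, and we identify the exact dependence on the number of actions. No dynamics has a global rate $\mathrm{poly}(F)\,t^{-1-c}$ with $c>0$. Beating the rate $1/t$ takes about $A^{1-1/n}$ rounds, and that many rounds suffice for an exact pure equilibrium. Two players need about $\sqrt A$ rounds, three need about $A^{2/3}$, and many players need almost enough time to list their action sets. A unique strict equilibrium with a large margin does not help.

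## 2 Related works

**Learning in online congestion games.** Besides the results above, Michou et al. (2026) obtain last-iterate guarantees in symmetric games. Anagnostides, Panageas, Patris and Sandholm (2026) show that Follow-the-Regularized-Leader can take exponential time in potential games. Their bound concerns one family of algorithms, whereas ours concerns all of them.

**Complexity of equilibria.** Computing an equilibrium of a congestion game is PLS-complete for pure equilibria (Fabrikant et al., 2004). It is CLS-complete for mixed equilibria (Babichenko and Rubinstein, 2021), even in networks (Anagnostides, Panageas and Yan, 2026). These results restrict computation, under complexity assumptions, and do not restrict the number of rounds.

Unconditional bounds come from communication complexity (Hart and Mansour, 2010). For two-player potential games with $N$ actions, a bound $N^{c}$ with an unspecified $c>0$ is due to Babichenko et al. (2019) for pure equilibria and to Babichenko and Rubinstein (2020) for mixed equilibria.

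The latter paper is the closest to ours. For congestion games with private costs, it gives $F^{c}$ bits with two players and $2^{\Omega(\sqrt n)}$ bits with a growing number of players. In our model the rewards are public and the action sets are private. Our bounds are exponential in $F$ already for two players, and they have the optimal exponents in both $1/\epsilon$ and $A$.

**Local search and communication.** We build on several earlier ideas.

- Sampling before local search is due to Aldous (1983), and our counting argument follows Clarkson and Shor (1989).
- Running a reverse lane beside a hidden path goes back to Hirsch et al. (1989) and Hubáček and Yogev (2017). Steep imitation penalties appear in Babichenko and Rubinstein (2020).
- Cutting a path and then hiding its tail follows Bitansky et al. (2015). Our cut uses a self-reducible gadget in the manner of Göös and Pitassi (2014).
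- We combine the rectangle decomposition of Göös et al. (2017) with the level-$d$ inequality of Keller et al. (2023). Fei et al. (2025) use a similar combination for streaming.

## 3 Problem Formulation

### 3.1 Congestion game

There are $n\ge2$ players and $F$ facilities. Player $i$ has a nonempty set $\mathcal A_i$ of at most $A$ actions, each a set of $k$ facilities. A facility $f$ with $\ell$ users pays each of them $r^f(\ell)\in[0,1]$, where $r^f$ is nonincreasing. If $\ell_f(a)$ is the load of $f$ under the joint action $a$, player $i$ receives $r_i(a)=\sum_{f\in a_i}r^f(\ell_f(a))$.

**Fact 3.1 (Rosenthal, 1973).** A unilateral deviation changes the deviator's reward and the potential $\Phi(a)=\sum_f\sum_{\ell=1}^{\ell_f(a)}r^f(\ell)\in[0,nk]$ by the same amount.

Throughout, $n$ is fixed. Constants, including exponents of logarithms, may depend on $n$.

### 3.2 Nash equilibrium

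For a product policy $\omega=(\omega_1,\dots,\omega_n)$, let

$$\mathrm{Gap}(\omega)=\max_i\max_{a_i\in\mathcal A_i}\big(r_i(a_i,\omega_{-i})-r_i(\omega)\big).$$

The policy is an *$\epsilon$-Nash equilibrium* if $\mathrm{Gap}(\omega)\le\epsilon$. A pure equilibrium is *strict with margin $c$* if every unilateral deviation loses at least $c$.

### 3.3 Uncoupled dynamics

Every player knows $n,F,k,A$, the reward functions and its own action set. In round $t$, player $i$ chooses a policy $\omega_i^t$ as an arbitrary function of this knowledge, the past joint actions, and private or shared random bits. Actions are then drawn independently from the policies and shown to everyone. We call such a rule an *uncoupled dynamics*.

These players can generate semi-bandit and full information feedback themselves, so our lower bounds cover both. The proofs only count broadcast bits. They therefore remain valid, with another power of $F$, if players may send $\mathrm{poly}(F)$ further bits per round. This covers expected rewards reported to $\mathrm{poly}(F)$ bits, which can be computed from facility marginals.

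## 4 Algorithm

Our upper bound is attained by the following dynamics. Players disclose an action by playing it.

> **Algorithm 1: SampleReveal**
>
> 1. Each player $i<n$ marks its lexicographically first action, and marks every other action independently with probability $p=A^{-1/n}$. Let $Y_i$ be its marked set.
> 2. These players play their marked actions one per round and then keep repeating the last. The phase ends when all of them repeat.
> 3. Let $a$ maximize $\Phi$ on $Y_1\times\dots\times Y_{n-1}\times\mathcal A_n$, with lexicographic tie-breaking. Player $n$ plays $a_n$ while the others repeat. Everyone can now compute $a$.
> 4. Each player $i$ plays a best response to $a_{-i}$, choosing $a_i$ if possible.
> 5. If the joint action is $a$, play $a$ forever. Otherwise add the action of each $i<n$ to $Y_i$ and return to step 3.

Step 3 optimizes over all combinations of disclosed actions. A sample of size $pA$ from each player therefore tests about $(pA)^{n-1}$ combinations.

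## 5 Theoretical Results

### 5.1 Tight round complexity

**Theorem 1.** *Algorithm 1 settles at an exact pure Nash equilibrium within $(n+1)A^{1-1/n}+2$ rounds in expectation. For every $\epsilon\in(0,1]$, some uncoupled dynamics settles at a pure $\epsilon$-Nash equilibrium within $O(\min\{k/\epsilon,A^{1-1/n}\})$ expected rounds.*

*Proof.* Step 2 takes at most $2+(n-1)pA$ expected rounds. Order the tuples $e\in\mathcal A_1\times\dots\times\mathcal A_{n-1}$ by $\max_{a_n}\Phi(e,a_n)$, breaking ties lexicographically. Let $E_e$ be the event that $e$ is the top tuple among those formed from marked actions and the actions of $e$.

This event does not depend on whether the actions of $e$ are marked. Hence

$$p^{n-1}\Pr[E_e]\le\Pr[e\text{ is the top tuple of marked actions}],$$

and $\sum_e\Pr[E_e]\le p^{1-n}=A^{1-1/n}$.

Every tuple $e$ selected in step 3 satisfies $E_e$. The selected tuples are distinct, since each deviation in step 4 strictly raises the maximum by Fact 3.1. Each iteration takes two rounds, which proves the first claim.

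Alternatively, the players keep a public reference profile. In each round, every player who can gain more than $\epsilon$ against it plays such a deviation, and the deviation of smallest index is adopted. By Fact 3.1 this stops within $nk/\epsilon+2$ rounds. Use the better of the two dynamics. ∎

Our main result is that both terms are necessary, even for mixed equilibria.

**Theorem 2.** *There is a constant $C$ with the following property. Suppose $M=\min\{1/\epsilon,A^{1-1/n}\}$ is sufficiently large. Then there are $F\le\log^CM$ and reward functions, with $k=F/2$, such that every uncoupled dynamics satisfies, for some action sets of size at most $A$,*

$$\Pr\big[\mathrm{Gap}(\omega^t)>\epsilon\ \text{ for all }t\le M/\log^CM\big]\ge 9/10 .$$

### 5.2 Exponentially slow convergence to a strict Nash equilibrium

Local rates depend on the margin of the equilibrium. A large margin gives no global guarantee.

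**Theorem 3.** *There is a constant $c>0$ such that the following holds for infinitely many $F$, with $k=F/2$, $A=2^{\Theta(F)}$ and suitable reward functions. For every uncoupled dynamics there are action sets such that the game has exactly one Nash equilibrium $\omega^\ast$, this equilibrium is strict with margin $c$, and*

$$\Pr\Big[\sum_i\|\omega_i^t-\omega_i^\ast\|_1\ge1\ \text{ for all }t\le c\,A^{1-1/n}/F^3\Big]\ge 9/10 .$$

If all players share one known action set, they can compute an equilibrium without interacting. The lower bound persists, however, for algorithms that access that set through facility weights.

**Corollary 4.** *Suppose an algorithm accesses the common action set only by submitting weights $y\in[-2^F,2^F]^F$. On each call it asks either for an action maximizing $\sum_{f\in a}y_f$, or for an action drawn with probability proportional to $\exp(\sum_{f\in a}y_f)$. Then it needs $2^{\Omega(F)}$ calls in the worst case to output a pure Nash equilibrium with probability above $1/10$. This holds even if all pure equilibria are strict with a constant margin.*

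CongestEXP with sampled full information feedback and step sizes at most one is such an algorithm. There is no conflict with the theorems of Dong et al., which are local.

### 5.3 A hidden chain

The lower bounds come from the following communication problem. Let $L$ be large and $b_0=\lceil3(n+1)\log_2L\rceil$. Fix public *messages* $\pi_1,\dots,\pi_L\in\mathbb F_2^b$, each beginning with $b_0$ zeros, where $b\le\mathrm{polylog}\,L$. Put

$$B=2nb,\qquad N=\lceil B^2L^{n/(n-1)}\rceil .$$

**Tables.** Each player has a private table of $N$ entries. For each $\sigma\in\mathbb Z_n$, entry $e$ of player $i\ge2$ holds a share $v_i(e,\sigma)\in\mathbb F_2^b$, and entry $e$ of player 1 holds two shares $v_1(e,\sigma,0)$ and $v_1(e,\sigma,1)$. Entry $e$ of player 2 also holds a selector bit $s(e)$. A tuple of entries decodes to

$$Z_\sigma(e_1,\dots,e_n)=v_1(e_1,\sigma,s(e_2))+\sum_{i\ge2}v_i(e_i,\sigma).$$

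**The chain.** There are *slots* $1,\dots,L+n-1$, and slot $j$ belongs to the player congruent to $j$ modulo $n$. Slot $j$ is placed at an entry $u_j$ of its owner. We set $u_1=\dots=u_n=1$. Each player's other slots are placed at distinct uniformly random entries of $\{2,\dots,N\}$.

*Window* $t$ consists of slots $t,\dots,t+n-1$, and $U_t$ is its tuple of entries, ordered by player. Given $u$, the tables are uniform subject to

$$Z_{t\bmod n}(U_t)=\pi_t\qquad(1\le t\le L).\tag{1}$$

Call this distribution $\mathcal D$, and write $u^\ast=u_{L+n-1}$.

An instance is *sound* if no other pair of a tuple and an index $\sigma$ decodes to a string beginning with $b_0$ zeros. Windows with the same index are disjoint, and any $n-1$ shares in one constraint are independent and uniform. Every other pair thus decodes to a uniform string. Soundness fails with probability at most $nN^n2^{-b_0}=o(1)$.

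**Lemma 5.1.** *There is $c>0$ such that, for large $L$, every randomized protocol in which the players broadcast at most $cL$ bits announces $u^\ast$ with probability at most $1/50$ under $\mathcal D$.*

**Lemma 5.2.** *There are two constructions, graded and rigid. Each specifies messages, reward functions, and a rule turning player $i$'s table into $\mathcal A_i$. Both have $F\le\mathrm{polylog}\,L$, $k=F/2$ and $|\mathcal A_i|\le N\,\mathrm{polylog}\,L$. On sound instances, $\Phi$ has a unique maximizer $a^\ast$, the value $\Phi(a^\ast)$ is public, and $a^\ast$ reveals $u^\ast$. Moreover, on sound instances:*

*(a) In the graded game, $\mathrm{Gap}(\omega)\le1/(L\log^{C'}L)$ implies $\omega(a^\ast)\ge1/2$, for a constant $C'$.*

*(b) In the rigid game, $b,F=\Theta(\log L)$ and $|\mathcal A_i|=\Theta(N)$. The profile $a^\ast$ is the only Nash equilibrium, and it is strict with a constant margin.*

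*Proof of Theorems 2 and 3.* Simulate $T\le cL/(nF)$ rounds of the dynamics by broadcasting the actions. If a profile of potential $\Phi(a^\ast)$ is played, announce the entry that it reveals. By Lemma 5.1 and averaging, on some sound instance $a^\ast$ is played within $T$ rounds with probability at most $1/20$.

In the first round with $\omega^t(a^\ast)\ge1/2$, the profile $a^\ast$ is played with conditional probability at least $1/2$. So with probability at least $9/10$, we have $\omega^t(a^\ast)<1/2$ for all $t\le T$.

For Theorem 2, use the graded game with $L=\lfloor M/\log^{C''}M\rfloor$ for a large constant $C''$. Then $|\mathcal A_i|\le A$ and $\epsilon\le1/(L\log^{C'}L)$, so part (a) applies.

For Theorem 3, use the rigid game with $A=\max_i|\mathcal A_i|$. Then $A^{1-1/n}=O(F^2L)$. Finally, $\omega^t(a^\ast)<1/2$ implies $\sum_i\|\omega_i^t-\omega_i^\ast\|_1\ge1$. ∎

**Technical highlight of Lemma 5.1.** Following the chain costs about $L$ bits. To enter it further along, $n-1$ players must disclose entries of the same window. With $L$ bits, this has probability about $L(L/N)^{n-1}$, which gives the exponent $1-1/n$. The difficulty is to show that partial information about many entries does no better. Cauchy–Schwarz alone loses the exponent when $n\ge3$. We recover it with an entropy inequality (Lemma B.4).

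**Technical challenge in Lemma 5.2.** The game must have no easy mixed equilibrium. Players need a safe action to escape invalid profiles, but they could then mix it with a point of the chain. We make such mixtures drift backward to the start, where the safe action is unprofitable.

A second obstacle concerns accuracy. If a step along the chain gains $\delta$ and miscoordination costs a constant, then a lagging mass of order $\delta$ can block progress at a cost of order $\delta^2$. This would yield only the bound $\epsilon^{-1/2}$. Penalties that grow geometrically with distance remove the loss.

## 6 Conclusion

We determined the round complexity of Nash equilibrium in congestion games with a fixed number of players, up to polynomial factors in the number of facilities. The exponential action set can be avoided in regret bounds and near an equilibrium. It cannot be avoided in any global rate polynomially faster than $1/t$.

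Our rewards are affine when $n=2$ but not when $n\ge3$, and the exponent for affine games with more players is open. We also do not settle the exponent for normal-form potential games asked for by Babichenko and Rubinstein (2020).

# Appendix

Auxiliary notation is local to each appendix, and $L$ is always sufficiently large.

## A Proof of Lemma 5.2

### A.1 A common-payoff game

**Parameters.** Let $V=20n$ and $K=4000n^4V^2$. In the rigid game, $R=1$. In the graded game, $R=h^{-2}/8$, where $h$ is the largest power of two not exceeding $1/(16\log_2L)$. In both, $G=8R$. Let $\tau$ and $\delta$ be the largest powers of two with

$$\tau\le\frac1{16nG},\qquad\delta\le\frac{\tau}{2LG}.$$

Put $\phi(r)=\sum_{j=0}^{r-1}\Delta(j)$, where

$$\Delta(j)=\frac{2K}\delta\,\mathbb I\{j\ge1\}\quad\text{(rigid)},\qquad \Delta(j)=\min\Big\{h(1+h)^j,\frac{2K}\delta\Big\}\quad\text{(graded)}.$$

In both games $\Delta(R)=2K/\delta$. In the graded game this follows from $(1+h)^R\ge2^{1/(8h)}\ge L^2$.

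**Actions.** A player either *rests* or is *active*. An active action consists of an entry of the player's table and a *clock* in $\mathbb Z_{nG}$. An active action of player 1 also has a *gear* $z\in\{-1,+1\}$.

Let $\bar x=LG-1$. The *position* $x\in\{0,\dots,\bar x\}$ has stage $t=\lfloor x/G\rfloor+1$. A player is at position $x$ if it uses its entry of $U_t$ and the clock $x\bmod nG$. An entry serves at most $n$ consecutive stages, so an action has at most one position. Position 0 is entry 1 with clock 0.

A profile is *coherent* if all players have positions and these differ by less than $G$. It is *tight* if they differ by at most $R$.

**Payoffs.** Let $H(x)=\delta x$ for $x<\bar x$ and $H(\bar x)=\tau$. The increments of $H$ lie in $[\delta,\tau]$. On coherent profiles, set

$$\Psi=V+\frac{1+z}2+z\sum_iH(x_i)-\Pi(x),\qquad\Pi(x)=\delta\sum_{i<l}\phi(|x_i-x_l|).\tag{2}$$

Here $0\le\Pi\le n^2GK$. Section A.2 extends $\Psi$ so that $\Psi\le-K$ on all other profiles of active actions. Thus $\Psi\le V+2$ always, and $\Psi\le-K$ unless the profile is tight.

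Let $\theta_i$ equal $0$ for resting, $1$ at position 0, and $-1$ for every other active action. For player 1, subtract a further $1$ when $z=+1$. The common payoff is

$$\widetilde\Phi(a)=\begin{cases}\Psi(a)&\text{if nobody rests},\\ \sum_i\theta_i(a_i)&\text{otherwise.}\end{cases}$$

Let $a^\ast$ have all positions equal to $\bar x$ and $z=+1$. Its payoff is $V+1+n\tau$, which exceeds every other payoff by at least $\tau/2$.

### A.2 Realization by facilities

Consider a coherent profile with smallest stage $t$. All its stages are $t$ or $t+1$, and $U_t,U_{t+1}$ differ only for the owner of slot $t$. Its entries therefore form $U_{t'}$, where $t'$ is the stage of that owner.

Two coherent position vectors with the same clocks differ by a common multiple of $nG$, because $nG\ge2G$. Hence $t'\bmod n$ is a function $\sigma(c)$ of the clock vector $c$. Define $\sigma(c)$ arbitrarily for other clock vectors.

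After its $b_0$ zeros, the message $\pi_t$ has one field for each pair $(c,z)$. This field holds the value (2) if $(U_t,c,z)$ is coherent, and $-K$ otherwise. The value does not depend on $u$. It is dyadic and is stored exactly in two's complement, with range contained in $[-K_1,K_1]$ for some $K_1=O(G)$. This gives $b\le\mathrm{polylog}\,L$ in the graded game and $b=\Theta(\log L)$ in the rigid game.

For any active profile $(e,c,z)$, define $\Psi$ from the string $Z_{\sigma(c)}(e)$. Take the number in field $(c,z)$, and subtract $K_1+K$ for each one among the first $b_0$ bits. On sound instances this agrees with (2) on coherent profiles and is at most $-K$ elsewhere.

Describe an action by a bit indicating rest, its entry index, clock and gear, and the contents of its entry. For fixed $(c,z)$, $\Psi$ is linear in the decoded bits, and each decoded bit depends on $n+2$ table bits. Also,

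$$\widetilde\Phi=\sum_i\theta_i+\mathbb I\{\text{nobody rests}\}\Big(\Psi-\sum_i\theta_i\Big).$$

So $\widetilde\Phi$ is a sum of $O(G^nb)$ terms $\lambda\prod_i\mathbb I\{a_i\in E_i\}$, where $|\lambda|=O(G)$ and each $E_i$ is a public set of descriptions. Add a term with $\lambda=0$ that tests each bit of each player's description.

For every term, create one facility for each $\xi\in\{0,1\}^n$. Player $i$ uses it exactly when $\mathbb I\{a_i\in E_i\}=\xi_i$. Every action then uses half of the facilities, and its facility set determines its description. Exactly one facility of each term has load $n$.

Give facility $\xi$ the reward $1$ at loads below $n$. At load $n$, give it the reward

$$1-\frac{|\lambda|-\lambda\,\mathbb I\{\xi=(1,\dots,1)\}}{W_0},$$

where $W_0=O(G)$ is twice the largest $|\lambda|$. These rewards are nonincreasing and lie in $[0,1]$, and $\Phi=\text{const}+\widetilde\Phi/W_0$.

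This proves the claims about sizes, the maximizer and the margin. It remains to analyze the equilibria of $\widetilde\Phi$.

### A.3 Equilibria

Choose $W\le\mathrm{polylog}\,L$ with $W\ge n+2$ and $|\widetilde\Phi|\le W$. Let $\omega$ be an $\epsilon$-equilibrium of $\widetilde\Phi$. In the rigid game take $\epsilon=0$. In the graded game take $\epsilon\le W_0/(L\log^{C'}L)$ with $C'$ large.

**Step 0: pruning.** Delete every action that is more than $\tau/2$ worse than a best response, and renormalize. Each player loses mass at most $2\epsilon/\tau$, so payoff differences change by at most $8nW\epsilon/\tau\le\tau/2$. The new policy, still called $\omega$, is an $\epsilon'$-equilibrium with $\epsilon'=9nW\epsilon/\tau$. Every action in its support is within $\tau$ of a best response.

Let $q_i$ be the probability that player $i$ is active, and let $\bar\omega_i$ be its policy conditioned on being active. Put $Q_i=\prod_{l\ne i}q_l$ and $\Theta_i=\sum_{l\ne i}\mathbb E_{\bar\omega_l}\theta_l\in[-n,n]$. The gain of an active action $\alpha$ over resting is

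$$g_i(\alpha)=(1-Q_i)\,\theta_i(\alpha)+Q_i\big(\Psi(\alpha,\bar\omega_{-i})-\Theta_i\big),\tag{3}$$

where the second term is zero if $Q_i=0$.

**Step 1: every $q_l$ is at least $1/(20W)$.** Otherwise $|g_i-\theta_i|\le0.1$ for all $i\ne l$, so these players are surely at position 0. Player $l$ then gains at least $V-n$ at position 0. Hence it never rests, a contradiction.

**Step 2: the support is local.** Let $\eta=7V/K<1/2$. We claim that every active action in the support forms a tight profile with probability at least $1-\eta$ against $\bar\omega_{-i}$.

Suppose player $i$ supports an active action that is not at position 0. For that action, (3) gives $-\tau\le-(1-Q_i)+Q_i(V+2+n)$, so $Q_i\ge1/(2V)$. By (3) again, every active action $\alpha$ in its support has

$$\Psi(\alpha,\bar\omega_{-i})\ge-n-2V(1+\tau)\ge-5V.$$

Since $\Psi\le V+2-K\,\mathbb I\{\text{not tight}\}$, the claim holds for this player.

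For a player active only at position 0, the probability in question is the overall probability of tightness under $\bar\omega$. This is at least $1-\eta$ if some player is of the first kind, and it equals $1$ otherwise. The claim follows.

In particular, every supported active action has a position. Two supported positions of one player are tight with a common profile of the others, so they differ by at most $2R$. Each is within $R$ of a supported position of every other player. Thus all supported positions lie in an interval $[x_{\min},x_{\max}]$ of length at most $3R$. All profiles under $\bar\omega$ are coherent, and they remain so after one player moves by one position.

**Step 3: drift.** Put $\epsilon''=n(20W)^n\epsilon'$ and $\zeta=2G\epsilon''/\delta$. For large $C'$ we have $\epsilon''\le\tau$ and $\zeta\le0.1$. We claim:

1. $\mathbb E_{\bar\omega}\Pi\le1$.
2. If $z=-1$ surely under $\bar\omega$, then $\sum_i\bar\omega_i(x_i\ne0)\le\zeta$.
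3. If nobody rests and $z=+1$ surely, then $\sum_i\bar\omega_i(x_i\ne\bar x)\le\zeta$.

*Rigid game.* If supported positions of two different players differ by at least 2, each has conditional probability at most $\eta$, by Step 2. There are at most four supported positions. So a profile fails to be tight with probability at most $8n^2\eta^2$. Since $\Pi=0$ on tight profiles, $\mathbb E\Pi\le64n^4K\eta^2\le1$.

For claim 2, suppose $x_{\max}>0$. A step back from $x_{\max}$ does not raise $\Pi$, does not lower $\theta_i$, and raises $z\sum_iH(x_i)$. By Step 1 it is a strict improvement, which contradicts $\epsilon=0$. For claim 3, step forward from $x_{\min}$. There $\theta_i$ is irrelevant, since nobody rests.

*Graded game.* Let $y=\max\{0,x_{\min}-1\}$ for claims 1 and 2, and $y=\min\{\bar x,x_{\max}+1\}$ for claim 3. Put $w_i=|x_i-y|/G\le1$. Let $x^{(i)}$ be $x$ with coordinate $i$ moved one step toward $y$. We first show that

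$$\sum_iw_i\big(\Pi(x)-\Pi(x^{(i)})\big)\ge\frac{\Pi(x)}{2G}-\frac\delta2\sum_iw_i.\tag{4}$$

Consider players $i,l$ at distance $r$, and let $w=\min\{w_i,w_l\}$. Divide their contribution to the left side by $\delta$. For $r=0$ it equals $-2hw$. For $r\ge1$ it equals

$$(w+r/G)\Delta(r-1)-w\Delta(r)\ \ge\ \Delta(r-1)\,(r/G-hw).$$

Note that $\phi(r)\le r\Delta(r-1)$. If $r\ge2hG$, the contribution is at least $\phi(r)/(2G)$. Otherwise $\Delta(r-1)\le he^2\le1$, and it is at least $\phi(r)/G-hw$. In every case it is at least $\phi(r)/(2G)-h(w_i+w_l)$. Summing over pairs and using $nh\le1/2$ proves (4).

Now let player $i$ deviate by taking this step with probability $w_i$ whenever it is active, keeping its gear. On profiles where another player rests, a backward step cannot lose, and in claim 3 there are no such profiles. Each deviation gains at most $\epsilon'$, and all players are active with probability at least $(20W)^{-n}$. Summing over $i$ and applying (4) gives

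$$\mathbb E_{\bar\omega}\Big[\frac{\Pi}{2G}-\frac\delta2\sum_iw_i+z\sum_iw_i\big(H(x_i^{(i)})-H(x_i)\big)\Big]\le\epsilon''.$$

Hence $\mathbb E\Pi\le2G(\epsilon''+n\delta/2+n\tau)\le1$, which is claim 1.

In claims 2 and 3, the last term inside the expectation is at least $\delta\sum_iw_i$. So $\mathbb E\sum_iw_i\le2\epsilon''/\delta$. Both claims follow, because $w_i\ge1/G$ unless $x_i$ is the relevant endpoint.

**Step 4: nobody rests.** At every supported position $x$ of player 1, (2) and (3) give

$$2Q_1-1\le g_1(x,+1)-g_1(x,-1)\le2Q_1-1+2n\tau.\tag{5}$$

Suppose player $i$ rests with positive probability. Then $g_i\le\tau$ for all its actions. Averaging (3) over $\bar\omega_i$ and using claim 1, we obtain

$$\tau\ge(1-Q_i)\,\mathbb E_{\bar\omega_i}\theta_i+10\,Q_i.\tag{6}$$

Since $\theta_i\ge-2$, this gives $Q_i\le1/4$. If player 1 also rests with positive probability, the same argument gives $Q_1\le1/4$. Otherwise $Q_1=q_iQ_i\le1/4$.

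By (5), $z=-1$ surely. Claim 2 then gives $\mathbb E_{\bar\omega_i}\theta_i\ge0.8$, which contradicts (6).

Thus nobody rests and $Q_1=1$. By (5), $z=+1$ surely, and claim 3 gives $\omega(a^\ast)\ge1-\zeta$. Before pruning, the mass of $a^\ast$ was at least $1-\zeta-2n\epsilon/\tau\ge1/2$. When $\epsilon=0$ it was $1$. This proves (a) and (b). ∎

## B Proof of Lemma 5.1

### B.1 Cutting the chain

Call $j$ a *cut* if $j\equiv1\pmod n$ and $n<j<L$. Let $\mathcal D_j$ be $\mathcal D$ without the constraints for windows $j-n+2,\dots,j$. These are the windows containing both slots $j$ and $j+1$.

**Lemma B.1.** *Uniformly over cuts $j$, a protocol with at most $L$ bits announces $u^\ast$ with probability $o(1)$ under $\mathcal D_j$.*

We first deduce Lemma 5.1. Alice and Bob hold sets of cuts that share at most one element. Distinguishing disjoint from intersecting sets with constant advantage takes $\Omega(L)$ bits, even with shared randomness (Razborov, 1992).

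They publicly sample $u$ and the tables from $\mathcal D$. Alice takes the table of player 1, and Bob takes the rest. They then make private changes.

- For each cut $j$ in his set, Bob flips the selector of $u_{j+1}$. In each window containing slot $j+1$, he adds to player 2's share the sum of player 1's two original shares.
- For each cut $j$ in her set, Alice resamples the originally unselected share of $u_j$ in each of the windows $j-n+2,\dots,j$.

Bob's operation is an involution on the tables satisfying (1), so it preserves $\mathcal D$. If $j$ is not in his set, Alice resamples unconstrained shares, which also preserves $\mathcal D$. If $j$ is in both sets, she resamples one share in each of those $n-1$ constraints, and the result has law $\mathcal D_j$.

They run the protocol and test whether it announces $u^\ast$. Suppose it uses at most $L$ bits and succeeds with probability above $1/50$ under $\mathcal D$. By Lemma B.1 this test has constant advantage, so the protocol uses $\Omega(L)$ bits. This proves Lemma 5.1. The rest of this appendix proves Lemma B.1.

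### B.2 Decomposing the protocol

Condition on the protocol's coins and on the entries and contents of slots $1,\dots,j$. Condition also on all selector bits, and on the selector value of each remaining slot of player 2. From now on, slots and windows are those after the cut, and we delete the entries of earlier slots from the tables.

Each slot is placed in a *pool*. Player 2 has two pools, one for each selector value, and every other player has one. With probability $1-o(1)$, all pools have size at least $N/3$, and we assume this. Slots occupy distinct uniformly random entries of their pools.

Pad every entry with unused random bits to a vector in $\mathbb F_2^B$. Let $\mathcal U$ be the uniform law on the tables $X$. If there are $\ell$ windows, the conditional law is

$$\Pr[X,u]=\mathcal U(X)\Pr[u]\,\rho_u(X),\qquad\rho_u(X)=2^{b\ell}\,\mathbb I\{\text{all $\ell$ constraints hold}\}.\tag{7}$$

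Each constraint is linear and uses one block of $b$ bits from each of its slots. Different windows use disjoint blocks of a slot.

Write $\chi_T(v)=(-1)^{\langle T,v\rangle}$. The *bias* of a table on a set of entries is the largest absolute average of $\chi_T$ over that set, for $T\ne0$. A table is *typical* if its bias on each pool is at most $4\sqrt{B/N}$. By Hoeffding's inequality and a union bound, all tables are typical with $\mathcal U$-probability $1-o(1)$.

The protocol partitions the tables into at most $2^L$ product sets. We may assume that it never announces a deleted entry. Refine each product set by the contents of the announced entry, and discard atypical tables.

Split each factor of each product set as follows. While its remainder $Y$ has measure at least $2^{-3L}$, choose a maximal set $I$ of entries for which some $\xi$ satisfies

$$\Pr_{X\sim Y}[X_I=\xi]\ge2^{|I|-B|I|}.$$

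Remove the *cell* $\{X\in Y:X_I=\xi\}$. We call the entries in $I$ *fixed* and the others *free*.

The cell has relative measure at least $2^{|I|-3L}$ in $\{X_I=\xi\}$. Let $f$ be the density of its free entries with respect to the uniform law. Then

$$|I|\le3L,\qquad f\le2^{3L},\qquad \mathbb E_{\mathcal U}[f\mid X_J]\le2^{|J|}\ \text{ for every set $J$ of free entries}.\tag{8}$$

The last bound follows from maximality. It also shows that the announced entry, which is constant on the cell, is fixed.

The remainders account for total measure at most $n2^{L+B-3L}$. So products of cells cover $\mathcal U$-measure $1-o(1)$.

### B.3 Three estimates

For a function $\psi$ of a table, $\psi^{=d}$ denotes the part of its Fourier expansion whose characters involve exactly $d$ entries. We use the following result.

**Fact B.1 (Keller et al., 2023, Theorem 1.5).** There is an absolute constant $C$ with the following property. Let $\varphi:\Omega^m\to\{0,1\}$ have mean $\mu$, where $\Omega$ is a finite probability space. Let $r>1$ and $d\le\frac14\log(1/\mu)$. Suppose that fixing any $s\le d$ coordinates leaves mean at most $r^s\mu$. Then $\|\varphi^{=d}\|_2^2\le\mu^2\big(Cr^2\log(1/\mu)/d\big)^d$.

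It implies that, for $f$ as in (8) and an absolute constant $C_1\ge2$,

$$|\psi|\le f\quad\Longrightarrow\quad\|\psi^{=d}\|_2^2\le(C_1L/d)^d\qquad(1\le d\le2L).\tag{9}$$

To see this, treat the positive and negative parts separately, so that $\psi\ge0$. Then $\psi+1$ has mean in $[1,2]$, and mean at most $3^s$ after fixing $s\ge1$ entries.

Add auxiliary entries in groups of $d+1$, and read the group sums as the digits of a number $\nu\in[0,1)$. Fixing $d$ entries does not change the law of $\nu$. With enough digits, Fact B.1 applies with $r=4$ to $\varphi=\mathbb I\{\nu<2^{-20L}(\psi+1)\}$. Averaging out the auxiliary entries cannot increase the level-$d$ norm. Letting the number of digits grow gives (9).

**Lemma B.2.** *Let $\chi_1,\dots,\chi_r:P\to\{-1,1\}$ have averages at most $\gamma$ in absolute value, where $r\le|P|/2$. For distinct uniformly random $u_1,\dots,u_r\in P$,*

$$\Big|\mathbb E\prod_j\chi_j(u_j)\Big|\le\Big(\gamma+2\sqrt{2r/|P|}\Big)^r.$$

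*Proof.* Put $\varrho=2r/|P|\le1$. Consider $r'\le r$ functions $g_j$, at least $s$ of which have average zero. We claim that $|\mathbb E\prod_jg_j(u_j)|\le\varrho^{s/2}\prod_j\|g_j\|_\infty$.

This is trivial for $s=0$. If $g_1$ has average zero, its conditional mean given the other points is $-\sum_{j\ne1}g_1(u_j)/(|P|-r'+1)$. Substitution yields $r'-1$ expectations of the same form, each with at least $s-2$ functions of average zero. Since $(r'-1)/(|P|-r'+1)\le\varrho$, the claim follows by induction.

Now write each $\chi_j$ as its average plus a function of average zero bounded by 2, and expand the product. ∎

Put

$$p=10C_1L/N,\qquad\beta_m=32p+80\sqrt{mB/N}\quad(1\le m\le2L).$$

Both are $o(1)$, uniformly in $m$.

**Lemma B.3.** *Let $X$ be uniform in a cell of one player. Let $J,J'$ be disjoint sets of its slots with $|J|+|J'|\le m$. Place them, independently of $X$, at distinct uniformly random free entries of their pools. For nonzero $T_j\in\mathbb F_2^B$, put $g(T)=\mathbb E\prod_{j\in J\cup J'}\chi_{T_j}(X(u_j))$. Then, for every fixed choice of $(T_j)_{j\in J'}$,*

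$$\sum_{(T_j)_{j\in J}}g(T)^2\le p^{|J|}\beta_m^{2|J'|}.$$

*Proof.* Split the free part of each pool at random into two nearly equal halves, each of size at least $N/9$. Place $J$ in the first halves and $J'$ in the second halves. By symmetry, the placement has the required law.

By typicality and (8), the bias on the free part of a pool is at most $8\sqrt{B/N}+12L/N$. Call $X$ *balanced* for the split if its bias on each second half is at most $12L/N+28\sqrt{mB/N}$. By Hoeffding's inequality for sampling without replacement, each $X$ in the cell is unbalanced with probability at most $2^{B+2}e^{-22mB}\le2^{-10mB}$.

Fix a split. Let $a(X)$ be the average of $\prod_{j\in J'}\chi_{T_j}(X(u_j))$ over the placements of $J'$. For balanced $X$, Lemma B.2 applied to each pool gives $|a(X)|\le(\beta_m/2)^{|J'|}$. So (9) applies to

$$\psi=f\,a\,\mathbb I\{\text{balanced}\}\,(\beta_m/2)^{-|J'|}.$$

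Let $d=|J|\ge1$. The slots of $J$ occupy any given set of entries with probability at most $d!\,(10/N)^d$. By Jensen's inequality and (9),

$$\sum_{(T_j)_{j\in J}}\Big(\mathbb E_{u}\,\mathbb E_{\mathcal U}\Big[\psi\prod_{j\in J}\chi_{T_j}(X(u_j))\Big]\Big)^2\le d!\,(10/N)^d\,\|\psi^{=d}\|_2^2\le p^d.$$

For $d=0$, the left side is at most $1$ because $|\mathbb E\psi|\le1$.

Now average over the split and use the triangle inequality. Balanced tables contribute at most $p^{d/2}(\beta_m/2)^{|J'|}$ to the $\ell_2$ norm of $g$. Since $N\le2^B$, unbalanced tables contribute at most

$$2^{mB/2}\,2^{-10mB}\le\tfrac12N^{-m}\le\tfrac12\,p^{d/2}\beta_m^{|J'|}.$$

This proves the lemma when $J'\ne\emptyset$. When $J'=\emptyset$, use $\psi=f$ without truncation. ∎

**Lemma B.4.** *Let $T=(T_t)_{t\in S}$ range over a finite product set, and let $\kappa\ge1$. Let $\Gamma_i\ge0$ depend only on the coordinates in $S_i\subseteq S$, where every $t\in S$ lies in at least two of the sets $S_i$. Suppose that $\sum_{T_Y}\Gamma_i^2\le\kappa^{|Y|}$ for every $i$, every $Y\subseteq S_i$ including $Y=\emptyset$, and all values of the other coordinates. Then*

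$$\sum_T\prod_i\Gamma_i(T)\le\kappa^{|S|}.$$

*Proof.* Call the sum $\Sigma$, and assume that it is positive. Draw $T$ with probability $\prod_i\Gamma_i/\Sigma$. With $\mathbb H$ denoting entropy,

$$\log\Sigma=\mathbb H(T)+\sum_i\mathbb E\log\Gamma_i.$$

Choose $S_0\subseteq S$ minimizing $\mathbb H(T_{S_0})-|S_0|\log\kappa$. The minimum is at most zero. For $Y\subseteq S\setminus S_0$, put

$$\lambda(Y)=\mathbb H(T_Y\mid T_{S_0})-|Y|\log\kappa.$$

This function is submodular, and it is nonnegative by the choice of $S_0$.

Let $Y_i=S_i\setminus S_0$. Jensen's inequality and the hypothesis give

$$\mathbb H(T_{Y_i}\mid T_{S_i\cap S_0})+2\,\mathbb E\log\Gamma_i\le|Y_i|\log\kappa.$$

Conditioning reduces entropy, so $2\,\mathbb E\log\Gamma_i\le-\lambda(Y_i)$.

Repeatedly replace two incomparable sets among the $Y_i$ by their union and intersection. This does not increase $\sum_i\lambda(Y_i)$, and it preserves how often each element is covered. It ends in a chain whose two largest members equal $S\setminus S_0$. Since $\lambda\ge0$, we get $\sum_i\lambda(Y_i)\ge2\lambda(S\setminus S_0)$. Therefore

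$$\log\Sigma\le\mathbb H(T)-\lambda(S\setminus S_0)=\mathbb H(T_{S_0})+|S\setminus S_0|\log\kappa\le|S|\log\kappa.\qquad∎$$

### B.4 Proof of Lemma B.1

Fix a product $\mathcal R$ of cells, and draw $u$ independently of $X\in\mathcal R$. Call a slot fixed or free according to its entry. By (8), any $r$ given slots are all fixed with probability at most $(9L/N)^r\le p^r$.

Call $u$ *good* if the last slot is free and every window has at least two free slots. Since $Lp^{n-1}=O(B^{-2})$,

$$\Pr[u\text{ is not good}]\le p+nLp^{n-1}=o(1).$$

For good $u$, the protocol errs on $\mathcal R$, because the announced entry is fixed. By (7), it therefore suffices to prove, uniformly in $\mathcal R$, that

$$\mathbb E_u\big[\mathbb I\{u\text{ good}\}\;\mathbb E_{X\sim\mathcal R}\,\rho_u(X)\big]\ge1-o(1).\tag{10}$$

Condition on which slots are fixed and on their entries, with a good outcome. The free slots are then placed as in Lemma B.3, independently across players.

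Expand $\rho_u$ in characters, with one frequency $T_t\in\mathbb F_2^b$ for each window. The frequency of a slot collects the $T_t$ of its windows in their respective blocks. Messages and fixed slots contribute only signs. The conditional mean of $\rho_u$ is thus

$$\sum_T\pm\prod_ig_i(T),$$

where $g_i(T)$ is the mean of the character on the free slots of player $i$. The term $T=0$ equals $1$.

**Terms with a given support.** Fix a nonempty set $S$ of windows, and consider the terms with $T_t\ne0$ exactly for $t\in S$. Suppose $S$ covers $m$ slots, of which $m_i$ are free slots of player $i$. Write $\beta=\beta_m$ and $\kappa=\max\{1,p/\beta^2\}$.

Let $S_i$ consist of the windows of $S$ in which player $i$'s slot is free. Each window of $S$ lies in at least two of these sets. The windows in a set $Y\subseteq S_i$ contain at most $|Y|$ slots of player $i$. Apply Lemma B.3 with these slots as $J$ and the player's other covered free slots as $J'$. It shows that $\Gamma_i=|g_i|/\beta^{m_i}$ satisfies the hypothesis of Lemma B.4.

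Hence these terms have total absolute value at most $\kappa^{|S|}\beta^{\sum_im_i}$. Averaging over the set of fixed slots bounds this by

$$\kappa^{|S|}\sum_{r=0}^m\binom mrp^r\beta^{m-r}\le\kappa^{|S|}(2\beta)^m.$$

Join two windows of $S$ when they share a slot, and let $c$ be the number of connected components. Then $m\ge|S|+(n-1)c$. Also $2\beta\le2\kappa\beta\le1/16$, because $\beta\ge32p$ and $\beta=o(1)$. Therefore

$$\kappa^{|S|}(2\beta)^m\le16^{-m}(32\beta_m)^{(n-1)c}.$$

**Summing over supports.** A set $S$ is determined by the first window of each component, together with one bit for each covered slot that says whether a window of $S$ starts there. So at most $2^mL^c/c!$ sets have parameters $m$ and $c$. All nonzero terms together contribute at most

$$\sum_{m=1}^{2L}8^{-m}\Big(\exp\big(L(32\beta_m)^{n-1}\big)-1\Big).\tag{11}$$

We already know that $Lp^{n-1}=o(1)$. For $n=2$, we have $L\sqrt{mB/N}\le\sqrt{m/B}$. For $n\ge3$, we have $L(mB/N)^{(n-1)/2}\le LmB/N\le m/B$.

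Thus $L(32\beta_m)^{n-1}\le\xi m$ for some $\xi=o(1)$ independent of $m$. The sum (11) is at most $\sum_{m\ge1}8^{-m}(e^{\xi m}-1)=o(1)$. This proves (10) and Lemma B.1. ∎

## C Proof of Corollary 4

Take the rigid game. For each role $i\in[n]$, add $k+1$ facilities that pay $1$ at load one and $0$ at higher loads. Append them to every action of $\mathcal A_i$. Let the common action set be the union of the resulting $n$ sets. The number of facilities is still $\Theta(\log L)$.

A player who shares a role earns at most $k$, while a player alone in a role earns at least $k+1$. If a role is shared, another is vacant. So the roles are distinct in every pure equilibrium. By Lemma 5.2(b), the pure equilibria are exactly the permutations of $a^\ast$, and they are strict with a constant margin.

The $n$ table holders can simulate the algorithm using shared randomness. For a maximization call, each broadcasts its own best action. For a sampling call, each broadcasts the logarithm of its own total weight to additive accuracy $L^{-2}$. They then draw a role with these approximate weights, and its holder samples and broadcasts an action.

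Each call costs $O(F)$ bits and has total variation error $O(L^{-2})$. A pure equilibrium reveals $u^\ast$. By Lemma 5.1, success with probability above $1/10$ on every sound instance requires $\Omega(L/F)=2^{\Omega(F)}$ calls. ∎
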